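# Generalization error of infoGAN with a latent code: a sharp cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** InfoGAN adds to the adversarial objective the mutual information between a latent code and the generated sample, or a variational lower bound on it. Hasan and Muia measured generalization by the difference between the empirical and population optimal values. They studied it with the code removed and left the variational objective open. This paper restores the code and determines the worst-case error when the generator is unrestricted and the code has arbitrarily many categories. With $m$ latent samples and at least as many data points, the error is $O(m^{-1/3})$, and this exponent cannot be improved, although the rate without the information term is $O(m^{-1/2})$. For exact mutual information on an alphabet of size $S$, with regularization weight $\lambda$, the sharp order is $\lambda(S/m)^{1/3}$. For the variational objective, the lower bound holds at small $\lambda$ for two-layer networks with a bounded non-affine Lipschitz activation or the threshold activation.

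## 1. Introduction

InfoGAN [3] is a generative adversarial network [2] whose generator receives a latent code $c$ as well as a noise variable $z$. The generator is rewarded when the code can be recovered from its output. With the neural network distance of [4] as adversarial loss, the exact and variational problems are
$$d_I=\inf_{g\in G}\sup_{f\in D}\Big[\mathbb Ef(x)-\mathbb Ef(g(z,c))-\lambda I(c;g(z,c))\Big],\tag{1}$$
$$d_L=\inf_{g\in G,\,Q}\ \sup_{f\in D}\Big[\mathbb Ef(x)-\mathbb Ef(g(z,c))-\lambda\big(\mathbb E\log Q(c\mid g(z,c))+H(c)\big)\Big].\tag{2}$$
Here $Q$ is a recognition network and $\lambda\ge0$. The empirical values $\hat d_I,\hat d_L$ use $n$ data points and $m$ samples of $(z,c)$.

Generalization bounds for GANs are usually obtained by uniform convergence [4–7]. Hasan and Muia [1] apply this method to the difference of optimal values for infoGAN with the code set to zero. Their bound involves the Rademacher complexities of $D$, $G$ and $D\circ G$, and they propose the variational objective as the next case. Their generator class bounds each outer weight but not the width, so it is a universal approximator. This raises the question of whether the optimal value can generalize with no control on either the generator or the code.

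For a code with $K$ categories, existing methods lose a power of $K$. The plug-in mutual information of a fixed channel needs a sample size of the order of the product of the alphabet sizes [8]. Stability estimates for optimal values in transport distance, such as [9], lead to $\sqrt{K/m}$. Maximizing mutual information under given marginals is the minimum entropy coupling problem [10]. The closest finite-sample result we know for it is that of Compton et al. [11], which allows a constant additive loss and needs polynomially many samples in the alphabet size. We know of no earlier rate for (1) or (2) that is uniform in $K$, and no matching lower bound.

Our upper bounds adapt the Shapley–Folkman argument [12] and its randomized form [13]. The lower bound is a statistical version of the link between couplings and subset sums in [10]. The exponent $1/3$ also occurs in the different problem of estimating a sorted distribution [14].

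The results and the plan of the paper are as follows.

- Section 2 defines the objectives and reduces the error to the effect of sampling the code.
- Section 3.1 proves upper bounds of order $m^{-1/3}$ that involve neither $K$ nor the complexity of the generator.
- Section 3.2 constructs examples with continuous noise and a uniform code in which the training optimum is better, by order $m^{-1/3}$, than any generator can achieve in the population.
- Section 4 applies both bounds to two-layer networks with Lipschitz and non-decreasing activations.
- Section 5 concludes.

## 2. Objective Function with Latent Code

Let $\mathcal X\subseteq[0,1]^k$ be a Borel set and $P$ the data law on it. Let $\mathcal A=-\mathcal A$ be a class of Borel functions on $\mathcal X$, each with oscillation $\sup f-\inf f\le1$. Assume that, for some $h>0$ and all finite families $x_i\in\mathcal X$, $t_i\in\mathbb R$,
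$$\mathbb E\sup_{f\in\mathcal A}\Big|\sum_i\tau_it_if(x_i)\Big|\le\sqrt h\,\|t\|_2,\tag{3}$$
where the $\tau_i$ are independent Rademacher signs. Write $\nu f=\int f\,d\nu$. By Jensen's inequality, (3) also holds with $\nu_if$ in place of $f(x_i)$, for probability measures $\nu_i$. As usual, we assume that the suprema and infima below are measurable. Logarithms are natural.

The discriminator class is $D=V\mathcal A$ with $V\ge1$, and $\|\nu\|_D=\sup_{f\in D}|\nu f|$. For probability measures,
$$\|\mu-\nu\|_D\le\tfrac V2\|\mu-\nu\|_1\le V.$$
A *recognition network* is a softmax with free biases,
$$Q(c\mid x)=\frac{\beta_ce^{T_c(x)}}{\sum_l\beta_le^{T_l(x)}},\qquad \beta_c\ge0,\quad \beta\ne0,\quad T_c\in B\mathcal A,\tag{4}$$
where $B>0$ is fixed.

The noise $z$ has an atomless law on a unit cube. The code is independent of $z$ and has law $\pi$ on $\{1,\dots,K\}$. The class $G$ consists of all Borel maps into $\mathcal X$; Remark 4.1 relates it to the class in [1].

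A generator determines the *kernel* $\kappa=(\kappa_c)$ of conditional laws of its output, and the output law $\pi\kappa=\sum_c\pi_c\kappa_c$. Put
$$\Lambda(\pi,\kappa,Q)=\sum_{c:\pi_c>0}\pi_c\int\log\frac{Q(c\mid x)}{\pi_c}\,d\kappa_c(x).$$
Its supremum over all conditional laws $Q$ is the mutual information $I(\pi,\kappa)$. Let $L(\pi,\kappa)$ be its supremum over (4). For $F\in\{I,L\}$, define
$$v_F(P,\pi)=\inf_\kappa\big\{\|P-\pi\kappa\|_D-\lambda F(\pi,\kappa)\big\}.$$
Atomless noise can realize every kernel, so $d_F=v_F(P,\pi)$.

The value $\hat d_F$ is obtained by replacing the laws of $x$ and $(z,c)$ everywhere in (1) or (2) by the empirical laws of i.i.d. samples. Let $\hat P$ and $\hat\pi$ be the empirical data and code laws, and set
$$\mathcal E_F(n,m)=\sup_{P,K,\pi}\mathbb E|\hat d_F-d_F|,\qquad \varepsilon_{n,m}=2V\sqrt h\,\big(n^{-1/2}+m^{-1/2}\big).$$

**Lemma 2.1.** *For $F\in\{I,L\}$, we have $\mathbb E|\hat d_F-v_F(P,\hat\pi)|\le\varepsilon_{n,m}$.*

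**Proof.** Each generator induces a kernel under the empirical latent law, so $\hat d_F\ge v_F(\hat P,\hat\pi)$.

Conversely, the noise samples $z_j$ are almost surely distinct. Fix $\kappa$ and $Q$, and draw the values $g(z_j,c_j)\sim\kappa_{c_j}$ independently. The resulting information term has mean $\Lambda(\hat\pi,\kappa,Q)$. By symmetrization and (3), the empirical output law is at mean $D$-distance at most $2V\sqrt{h/m}$ from $\hat\pi\kappa$. Some draw does at least as well as the mean. Hence $\hat d_F\le v_F(\hat P,\hat\pi)+2V\sqrt{h/m}$.

Finally, replacing $\hat P$ by $P$ changes $v_F$ by at most $\|\hat P-P\|_D$, whose mean is at most $2V\sqrt{h/n}$. ∎

**Remark 2.1.** If $\lambda=0$, then $v_F=0$ and the error is at most $\varepsilon_{n,m}$. Any slower rate is therefore caused by the information term.

**Remark 2.2.** Our empirical objective uses $H(\hat\pi)$. Using $H(\pi)$ instead leaves the minimizers unchanged and adds the computable quantity $\lambda(H(\hat\pi)-H(\pi))$ to $\hat d_L$. Its absolute value must then be included in the upper bounds. It is nonpositive for uniform codes, so the lower bounds remain valid as stated.

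## 3. Bounds on the Objective Function Difference

### 3.1 Upper bound

**Theorem 3.1.** *For all $n,m\ge1$ and $\lambda\ge0$,*
$$\mathcal E_L(n,m)\le8V\Big(\frac hm\Big)^{1/3}+\frac{4\lambda e^{2B}}{\sqrt m}+\varepsilon_{n,m}.\tag{5}$$
*If $\mathcal X$ has $S$ points, then*
$$\mathcal E_I(n,m)\le6\lambda\Big(\frac Sm\Big)^{1/3}+\varepsilon_{n,m}.\tag{6}$$

The proof converts a solution for one code law $a$ into a solution for another code law $b\ne a$. Set
$$e_i=(b_i-a_i)_+,\qquad \Psi=\Psi(a,b)=\sum_i\sqrt{b_i}\,e_i.$$
For the rows $i$ with $b_i>0$, define
$$w_{ii}=1-\frac{e_i}{b_i},\qquad w_{il}=\frac{e_i}{b_i}\cdot\frac{(a_l-b_l)_+}{\sum_je_j}\quad(l\ne i).$$
Each row is a probability vector, and
$$\sum_ib_iw_{il}=a_l,\qquad \sum_i\sum_{l\ne i}b_i^{3/2}w_{il}=\Psi.\tag{7}$$
The weight $\sqrt{b_i}$ is what makes $\Psi$ small for empirical laws, whatever $K$ is.

**Lemma 3.1.** *Let $|\mathcal X|=S$. For every kernel $\kappa$ there is a kernel $\kappa'$ with $b\kappa'=a\kappa$ and*
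$$I(b,\kappa')\ge I(a,\kappa)-3(2S)^{1/3}\Psi^{2/3}.$$

**Proof.** Let $K'$ be the number of rows. Consider the polytope of nonnegative matrices $w'$ with unit row sums that satisfy
$$\sum_{i,l}b_iw'_{il}\kappa_l=a\kappa,\qquad \sum_i\sum_{l\ne i}b_i^{3/2}w'_{il}=\Psi.$$
It contains $w$. Choose a vertex $w'$ minimizing $\sum_{i,l}b_iw'_{il}H(\kappa_l)$. By (7), this minimum is at most $\sum_la_lH(\kappa_l)$.

The defining equations have rank at most $K'+(S-1)+1$, so $w'$ has at most $K'+S$ nonzero entries. Call a row *mixed* if it has at least two nonzero entries. Since every row has at least one, the mixed rows together have at most $2S$.

Rows that are not mixed have entropy zero. For a mixed row, the inequalities $-t\log t\le1-t$ and $\log(e/t)\le3t^{-1/3}$ give
$$H(w'_{i\cdot})\le\sum_{l\ne i}w'_{il}\log\frac e{w'_{il}}\le3\sum_{l\ne i}(w'_{il})^{2/3}.$$
By Hölder's inequality,
$$\sum_ib_iH(w'_{i\cdot})\le3\sum_{i\text{ mixed}}\sum_{l\ne i}\big(b_i^{3/2}w'_{il}\big)^{2/3}\le3(2S)^{1/3}\Psi^{2/3}.$$
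Take $\kappa'_i=\sum_lw'_{il}\kappa_l$. Then $b\kappa'=a\kappa$ and
$$H(\kappa'_i)\le\sum_lw'_{il}H(\kappa_l)+H(w'_{i\cdot}).$$
The claim follows from $I(b,\kappa')=H(b\kappa')-\sum_ib_iH(\kappa'_i)$. ∎

For the variational objective we must also produce a recognition network in the class (4). We do this by copying codes at random.

**Lemma 3.2.** *For every kernel $\kappa$ there is a random kernel $\kappa'$ with*
$$\mathbb E\|b\kappa'-a\kappa\|_D\le5Vh^{1/3}\Psi^{2/3},\qquad \mathbb EL(b,\kappa')\ge L(a,\kappa)-2e^{2B}\Psi.$$

**Proof.** Draw independent labels $J_i$ with $\Pr(J_i=l)=w_{il}$, and put $\kappa'_i=\kappa_{J_i}$. By (7), $\mathbb E\,b\kappa'=a\kappa$, and $a_{J_i}>0$ almost surely. Let $J'$ be an independent copy of $J$. Then $\Pr(J_i\ne J'_i)\le2e_i/b_i$.

*The output law.* Symmetrization gives
$$\mathbb E\|b\kappa'-a\kappa\|_D\le\mathbb E\Big\|\sum_{i:J_i\ne J'_i}\tau_ib_i(\kappa_{J_i}-\kappa_{J'_i})\Big\|_D.$$
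Fix $\theta>0$. Use the triangle inequality for the terms with $\sqrt{b_i}>\theta$. For the others, use (3) conditionally on $J,J'$, followed by Jensen's inequality. The right side is at most
$$2V\sum_{\sqrt{b_i}>\theta}e_i+2V\Big(2h\sum_{\sqrt{b_i}\le\theta}b_ie_i\Big)^{1/2}\le\frac{2V\Psi}\theta+2V\sqrt{2h\theta\Psi}.$$
Taking $\theta=(\Psi/h)^{1/3}$ proves the first claim.

*The information term.* We first bound the likelihood ratios, as is standard for the potentials of entropic transport (see [15]). Fix logits $(T_l)$ and maximize $\Lambda(a,\kappa,Q)$ over $\beta$. We may set $\beta_l=0$ when $a_l=0$. On the simplex of the remaining coordinates, $\Lambda$ tends to $-\infty$ at the boundary, so it has an interior maximizer.

At this maximizer put $q_l=Q(l\mid\cdot)/a_l$ for $a_l>0$. Differentiating in $\log\beta_l$ gives $(a\kappa)q_l=1$. Since $\log q_l$ has oscillation at most $2B$,
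$$0<q_l\le e^{2B},\qquad\sum_la_lq_l\equiv1.$$

Let $Z=\sum_ib_iq_{J_i}$ and $Q'(i\mid x)=b_iq_{J_i}(x)/Z(x)$. This has the form (4), with logits $T_{J_i}$. As in the variational bounds of [16], we use $\log Z\le Z-1$. Together with (7), it yields
$$\mathbb E\Lambda(b,\kappa',Q')\ge\Lambda(a,\kappa,Q)-\big(\mathbb E[(b\kappa')Z]-1\big).$$
Now
$$\mathbb E[(b\kappa')Z]=\sum_{i,l}b_ib_l\,\mathbb E[\kappa_{J_i}q_{J_l}],\qquad 1=\sum_{i,l}b_ib_l\,\mathbb E[\kappa_{J_i}q_{J'_l}].$$
The terms with $i\ne l$ agree by independence. The difference is therefore at most
$$e^{2B}\sum_ib_i^2\Pr(J_i\ne J'_i)\le2e^{2B}\sum_ib_ie_i\le2e^{2B}\Psi.$$
The law of $\kappa'$ does not depend on the logits, so we may take the supremum over them. ∎

**Proof of Theorem 3.1.** Let $\Psi_*=\Psi(\pi,\hat\pi)+\Psi(\hat\pi,\pi)$. We have $\mathbb E\hat\pi_i=\pi_i$ and $\mathbb E(\hat\pi_i-\pi_i)^2\le\pi_i/m$. The Cauchy–Schwarz inequality gives
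$$\mathbb E\Psi_*\le\sum_i\mathbb E\big[(\sqrt{\hat\pi_i}+\sqrt{\pi_i})|\hat\pi_i-\pi_i|\big]\le\sum_i\frac{2\pi_i}{\sqrt m}=\frac2{\sqrt m}.$$
Applying each lemma in both directions, we obtain
$$|v_I(P,\hat\pi)-v_I(P,\pi)|\le3\lambda(2S)^{1/3}\Psi_*^{2/3},$$
$$|v_L(P,\hat\pi)-v_L(P,\pi)|\le5Vh^{1/3}\Psi_*^{2/3}+2\lambda e^{2B}\Psi_*.$$
Jensen's inequality and Lemma 2.1 finish the proof. ∎

**Remark 3.1.** A finite alphabet is necessary for exact mutual information. If $\mathcal X$ is infinite, sending $K$ uniform codes to distinct points gives $d_I\le V-\lambda\log K$, whereas $\hat d_I\ge-\lambda\log m$. Thus $\mathcal E_I=\infty$ for $\lambda>0$, an instance of the $\log m$ barrier of [17]. By (5), the variational objective generalizes uniformly in $K$ even where the exact objective does not.

### 3.2 Lower bound

The examples place the data on a set $Y\subseteq\mathcal X$ of even size $S\ge2$. For the variational objective, the discriminator must penalize outputs away from $Y$. We call $Y$ *$(\gamma,\Delta)$-exposed*, with $\gamma,\Delta>0$, if the following hold.

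- **(a)** Every $T\in B\mathcal A$ has oscillation at most $\Delta$ on $Y$. For each $y\in Y$, some such $T$ equals $\Delta\mathbf 1_{\{y\}}$ plus a constant on $Y$.
- **(b)** There are Borel maps $r:\mathcal X\to Y$ and $\rho:\mathcal X\to[0,\infty)$ such that $|f(x)-f(r(x))|\le\rho(x)$ for all $f\in\mathcal A$, and
$$\|P-\mu\|_D\ge\gamma\big(\|P-r_\#\mu\|_1+\mu\rho\big)$$
for all laws $P$ on $Y$ and $\mu$ on $\mathcal X$. Here $r_\#\mu$ is the image of $\mu$ under $r$.

Section 4 verifies these conditions for two-layer networks.

**Theorem 3.2.** *Let $m\ge2S$, and let the code be uniform on $K=S\lfloor(4m/S)^{1/3}\rfloor$ categories. There is a data law $P$ on $Y$ with the following properties.*

*(i) If $\mathcal X=Y$ and $\|\mu-\nu\|_D\ge\gamma\|\mu-\nu\|_1$ for all laws $\mu,\nu$, then*
$$\mathbb E(d_I-\hat d_I)\ge\frac{\min(2\gamma,\lambda)}8\Big(\frac Sm\Big)^{1/3}-2(V+\lambda)\sqrt{\frac Sm}-\varepsilon_{n,m}.$$

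*(ii) If $Y$ is $(\gamma,\Delta)$-exposed and $2\lambda B\le\gamma$, then, with $\omega=e^\Delta-1$ and $\alpha=\omega/(4S+2\omega)$,*
$$\mathbb E(d_L-\hat d_L)\ge\frac{\lambda\alpha^2}{16}\Big(\frac Sm\Big)^{1/3}-3\lambda\Delta\sqrt{\frac Sm}-\varepsilon_{n,m}.$$

Put $N=K/S$ and $\delta=\frac14\sqrt{K/m}$. Since $(4m/S)^{1/3}\ge2$, we have $(m/S)^{1/3}\le N\le(4m/S)^{1/3}$. Consequently
$$K\le m,\qquad \tfrac14(S/m)^{1/3}\le\delta\le\tfrac14,\qquad N\delta\le\tfrac12,\qquad K/m\le2\sqrt{S/m}.\tag{8}$$
Split $Y$ into pairs $(y^+,y^-)$ and set
$$P(y^\pm)=(1\pm\delta)/S.$$
For a kernel on $Y$, define its *impurity* as $\iota(\kappa)=\sum_c\pi_c(1-\max_y\kappa_c(y))$.

The next lemma says that whole codes cannot be packed into the masses $P(y)$ with their true weights, but can nearly be packed with their empirical weights.

**Lemma 3.3.** *Every kernel on $Y$ satisfies*
$$\|P-\pi\kappa\|_1+2\iota(\kappa)\ge\delta.\tag{9}$$
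*There is a sample-dependent map $\sigma:\{1,\dots,K\}\to Y$, taking each value exactly $N$ times, such that $\hat\mu=\sigma_\#\hat\pi$ satisfies*
$$\mathbb E\|\hat\mu-P\|_1\le3\sqrt{S/m}.\tag{10}$$

**Proof.** Replacing each $\kappa_c$ by a point mass at a mode changes $\pi\kappa$ by at most $2\iota(\kappa)$ in $\ell_1$. The resulting law has masses in $K^{-1}\mathbb Z$. By (8), each $KP(y)=N\pm N\delta$ is at distance $N\delta$ from $\mathbb Z$. That law is therefore at $\ell_1$ distance at least $SN\delta/K=\delta$ from $P$. This proves (9).

For (10), give each pair $(y^+,y^-)$ a fixed block of $2N$ codes, arranged in $N$ couples. For the $l$-th couple $(i,i')$, let $\xi_l=|\hat\pi_i-\hat\pi_{i'}|$, and put $\Xi=\sum_l\xi_l$. We send one code of each couple to $y^+$ and the other to $y^-$. Then
$$\hat\mu(y^+)-\hat\mu(y^-)=\sum_l\pm\xi_l,$$
with signs of our choice. Changing the signs one at a time moves this sum from $-\Xi$ to $\Xi$ in steps $2\xi_l$. Some choice thus lies within $\max_l\xi_l+(2\delta/S-\Xi)_+$ of the target $2\delta/S$.

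The variable $R=m(\hat\pi_i-\hat\pi_{i'})$ is a sum of $m$ independent symmetric variables in $\{0,\pm1\}$. It has $\mathbb ER^2=2m/K\ge2$ and
$$\mathbb ER^4\le\mathbb ER^2+3(\mathbb ER^2)^2\le4(\mathbb ER^2)^2.$$
Hölder's inequality gives $\mathbb E|R|\ge(\mathbb ER^2)^{3/2}(\mathbb ER^4)^{-1/2}\ge\frac12\sqrt{m/K}$. Hence
$$\mathbb E\Xi\ge\frac N{2\sqrt{Km}}=\frac{2\delta}S.$$

Put $\eta=\sqrt{2/(Sm)}$. Three errors each have mean at most $\eta$.

1. We have $\mathbb E\max_l\xi_l\le(\sum_l\mathbb E\xi_l^2)^{1/2}=\eta$.
2. Deleting one sample from the counts changes $\Xi$ by at most $1/m$, and only if its code lies in the block, which has probability $2/S$. The Efron–Stein inequality [18] gives $\operatorname{Var}\Xi\le\eta^2$, so $\mathbb E(2\delta/S-\Xi)_+\le\eta$.
3. The block mass $\hat\mu(y^+)+\hat\mu(y^-)$ has mean $2/S$ and variance at most $\eta^2$.

Since $|t|+|t'|\le|t+t'|+|t-t'|$, each pair contributes at most $3\eta$ to the mean $\ell_1$ error. Summing over the $S/2$ pairs proves (10). ∎

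**Proof of Theorem 3.2(i).** Entropy satisfies $H(\kappa_c)\ge1-\max_y\kappa_c(y)$, so $I(\pi,\kappa)\le\log S-\iota(\kappa)$. By (9),
$$v_I(P,\pi)\ge\min(\gamma,\lambda/2)\,\delta-\lambda\log S.$$
Under $\hat\pi$, use the deterministic kernel $\sigma$. Its mutual information is $H(\hat\mu)\ge H(\hat\pi)-\log N$. Moreover,
$$\mathbb E[\log K-H(\hat\pi)]\le\mathbb E\chi^2(\hat\pi\,\|\,\pi)\le K/m.$$
Together with (10), this gives
$$\mathbb Ev_I(P,\hat\pi)\le\tfrac32V\sqrt{S/m}-\lambda\log S+\lambda K/m.$$
Subtract, and apply (8) and Lemma 2.1. ∎

**Proof of Theorem 3.2(ii).** We must show that impurity has a first-order cost even for a restricted recognition network.

*Step 1: the generator may be assumed to match the data.* Whenever $\beta_c>0$, a network (4) satisfies
$$|\log Q(c\mid x)-\log Q(c\mid x')|\le2B\sup_{f\in\mathcal A}|f(x)-f(x')|.$$
Given a kernel with output law $\mu$, apply $r$ to its output. Then change the output law from $r_\#\mu$ to $P$ by a maximal coupling. This lowers $\lambda L$ by at most
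$$2\lambda B\big(\mu\rho+\tfrac12\|P-r_\#\mu\|_1\big)\le\|P-\mu\|_D,$$
and it removes the adversarial term. Therefore
$$v_L(P,\pi)=-\lambda\sup\{L(\pi,\kappa):\pi\kappa=P\}.\tag{11}$$

*Step 2: a comparison channel.* Choose $u_y>0$ such that
$$P(y)=u_y(U+\omega u_y),\qquad U=\sum_yu_y.$$
Such numbers exist by the intermediate value theorem, because the positive root $u_y(U)$ of the first equation is continuous and decreasing in $U\ge0$. Define
$$q_y(x)=\frac{e^{\Delta\mathbf 1\{x=y\}}}{(U+\omega u_x)(U+\omega u_y)},\qquad W(x\mid y)=P(x)q_y(x),\qquad L^*=\sum_yP(y)\log q_y(y).$$
Then $W$ is a Markov kernel on $Y$, reversible with respect to $P$. If $X\sim P$ and $X'\sim W(\cdot\mid X)$, then $X'\sim P$ and
$$I(X;X')=\mathbb E\log q_X(X')=L^*-\Delta\Pr(X\ne X').\tag{12}$$

All ratios $P(y)/P(y')$ are at most $2$, and hence so are all ratios $u_y/u_{y'}$. Thus $U\le2Su_y$ and $u_y-u_{y'}\le U/2$. The latter gives $U+\omega u_y\le(1+\omega/2)(U+\omega u_{y'})$. For $y'\ne y$, it follows that
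$$W(y\mid y)-W(y\mid y')=\frac{(1+\omega)u_y}{U+\omega u_y}-\frac{u_y}{U+\omega u_{y'}}\ge\frac{\omega u_y/2}{U+\omega u_y}\ge\alpha.\tag{13}$$

*Step 3: the population value.* Let $\pi\kappa=P$, and form the Markov chain $c\to X\to X'$ using $\kappa$ and $W$. Fix a network (4). We may assume that all $\beta_c>0$, since otherwise $\Lambda=-\infty$. Because $X$ and $X'$ have the same law, the softmax denominators cancel in expectation:
$$\mathbb E\log\frac{Q(c\mid X)}{Q(c\mid X')}=\mathbb E[T_c(X)-T_c(X')]\le\Delta\Pr(X\ne X').$$
Also,
$$\mathbb E\log\frac{Q(c\mid X')}{\pi_c}\le I(c;X')=I(X;X')-I(X;X'\mid c).$$
Adding these and using (12) gives $L(\pi,\kappa)\le L^*-I(X;X'\mid c)$.

Write $\kappa_cW$ for the law of $X'$ given $c$. By (13), $W(y\mid y)-(\kappa_cW)(y)\ge\alpha(1-\kappa_c(y))$. Pinsker's inequality now yields
$$\begin{aligned}I(X;X'\mid c)&=\sum_{c,y}\pi_c\kappa_c(y)\,\mathrm{KL}\big(W(\cdot\mid y)\,\|\,\kappa_cW\big)\\&\ge2\alpha^2\sum_{c,y}\pi_c\kappa_c(y)(1-\kappa_c(y))^2\ \ge\ \frac{\alpha^2}2\,\iota(\kappa).\end{aligned}$$
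The last step uses $\kappa_c(y)\le1/2$ for every $y$ other than a chosen mode. By (9), $\iota(\kappa)\ge\delta/2$. Hence (11) gives
$$v_L(P,\pi)\ge-\lambda L^*+\lambda\alpha^2\delta/4.\tag{14}$$

*Step 4: the empirical value.* Condition on the sample and let $c\sim\hat\pi$. Obtain $X\sim P$ from $\sigma(c)$ by a maximal coupling, so that $\Pr(X\ne\sigma(c))=\frac12\|\hat\mu-P\|_1$. By (a), some network (4) satisfies, on $Y$,
$$Q(c\mid x)=\frac{\hat\pi_cq_{\sigma(c)}(x)}{Z(x)},\qquad Z=\sum_y\hat\mu(y)q_y.$$
Since $PZ=1$, we have $P\log Z\le0$. Since $U\le U+\omega u_y\le e^\Delta U$, we have $\log q_y(x)\ge\log q_x(x)-2\Delta$. The information term is therefore at least $L^*-\Delta\|\hat\mu-P\|_1$, and the adversarial term is zero. By (10),
$$\mathbb Ev_L(P,\hat\pi)\le-\lambda L^*+3\lambda\Delta\sqrt{S/m}.$$
Combine this with (14), (8) and Lemma 2.1. ∎

**Remark 3.2.** For fixed $S$, the example has $K\asymp m^{1/3}$. Much larger uniform codes are easier for the exact objective. A vertex of the polytope of couplings of $b$ and any $\mu$ has at most $K+S-1$ nonzero entries, so it has $H(X\mid c)\le S\max_cb_c$. For uniform $\pi$, we have $1/K\le\max_c\hat\pi_c$ and $\mathbb E\max_c\hat\pi_c\le K^{-1}+m^{-1/2}$. It follows that
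$$\mathbb E|\hat d_I-d_I|\le\lambda S(K^{-1}+m^{-1/2})+\varepsilon_{n,m}.$$
The square-root rate thus returns once $K\ge\sqrt m$.

## 4. Application to Two-Layer Networks

### 4.1 Formation of the networks

For an activation $s:\mathbb R\to[0,1]$, let
$$D_1=\{x\mapsto s(v\cdot x+v_0):\|v\|_1+|v_0|\le V\},$$
$$\mathcal A=\Big\{\sum_{i=1}^lw_if_i:l\in\mathbb N,\ f_i\in D_1,\ \sum_i|w_i|\le1\Big\}.$$
We impose the outer bound in $\ell_1$, which gives the uniform boundedness assumed in [1, Theorem 3.1]. An output bias cancels in the adversarial term and is absorbed by $\beta$ in (4).

Below, $C$ denotes an absolute constant. The following estimates are standard; see [18] for the inequalities used.

**Lemma 4.1.** *Condition (3) holds with $h=CV^2\log(2k+2)$ if $s$ is $1$-Lipschitz, with $h=Ck$ if $s$ is non-decreasing, and with $h=S$ if $|\mathcal X|=S$.*

**Proof.** It suffices to take the supremum over $D_1$.

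For Lipschitz $s$, the contraction inequality and the maximal inequality for $2k+2$ sub-Gaussian variables give the bound $(1+2V\sqrt{2\log(2k+2)})\|t\|_2$.

For non-decreasing $s$, the identity $s=\int_0^1\mathbf 1\{s>u\}\,du$ writes each unit as an average of indicators of halfspaces, possibly empty or full. These have VC dimension at most $k+1$. Apply Dudley's integral and Haussler's covering bound with the probability weights $t_i^2/\|t\|_2^2$.

For finite $\mathcal X$, the supremum is at most $\sum_x|\sum_{i:x_i=x}\tau_it_i|$, whose mean is at most $\sqrt S\|t\|_2$. ∎

**Remark 4.1.** With each outer weight bounded and the width free, the generator class of [1] is the linear span of its hidden units and the constants. This span is dense in the continuous functions on the input cube if the activation is continuous and not a polynomial on $(-V,V)$ [19]. Encode $c$ as a one-hot vector and use one network for each output coordinate. By Lusin's theorem, every Borel generator is an almost-everywhere limit, under both latent laws, of such networks with values in $[0,1]^k$.

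If $\mathcal X=[0,1]^k$ and $s$ is continuous, then $\mathcal A$ is equicontinuous, and (2) passes to the limit for each fixed $Q$. If $\mathcal X$ is finite and outputs are rounded to the nearest point, the joint laws converge in total variation, and both objectives pass to the limit. In these cases our optimal values are exactly those of two-layer generators of arbitrary width. In the remaining cases our statements concern Borel generators.

### 4.2 Sharp rate for Lipschitz activation functions

**Lemma 4.2.** *Let $\mathcal X=[0,1]^k$, and let $s$ be $1$-Lipschitz and not affine on $(-V,V)$. Then the pair of opposite corners $Y=\{\mathbf 0,\mathbf 1\}$ is $(\gamma,\Delta)$-exposed for some $\gamma,\Delta>0$.*

**Proof.** By compactness, some $f_0\in D_1$ maximizes $|f(\mathbf 1)-f(\mathbf 0)|$. The maximum $\Delta_0$ is positive, since $s$ is not constant on $(-V,V)$. The logits $\pm Bf_0$ give (a) with $\Delta=B\Delta_0$.

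Let $t(x)$ be the mean of the coordinates of $x$. Put $r(x)=\mathbf 1$ if $t(x)\ge1/2$, and $r(x)=\mathbf 0$ otherwise. Since $\|x-r(x)\|_1=k\min(t,1-t)$, we may take $\rho=Vk\min(t,1-t)$.

As $s$ is not affine, there are a smooth probability density $\varphi$ supported in some $[-\eta,\eta]$ and a point $u$ with $|u|+\eta<V$ such that $\tilde s=s*\varphi$ has $\tilde s''(u)\ne0$. Choose $v>0$ so that $|u|+\eta+2v\le V$ and $\tilde s''$ has no zero on $[u,u+v]$. For one choice of sign,
$$\psi(t)=\pm\big[\tilde s(u+vt)+\tilde s(u+v-vt)-\tilde s(u)-\tilde s(u+v)\big]$$
is strictly concave on $[0,1]$ and vanishes at both ends. Thus $\psi(1/2)>0$ and $\psi(t)\ge2\psi(1/2)\min(t,1-t)$.

Each of the two nonconstant terms of $\psi(t(x))$ is, up to sign, an average of members of $D_1$. For $P$ on $Y$, therefore,
$$\mu(\psi\circ t)=(\mu-P)(\psi\circ t)\le2\|P-\mu\|_D/V.$$
This gives $\mu\rho\le k\|P-\mu\|_D/\psi(1/2)$. Finally,
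$$\tfrac12\Delta_0\|P-r_\#\mu\|_1=|(P-r_\#\mu)f_0|\le\|P-\mu\|_D/V+\mu\rho.$$
These two bounds prove (b). ∎

**Corollary 4.1.** *Under the assumptions of Lemma 4.2, there is $\lambda_0>0$ such that, for each $0<\lambda\le\lambda_0$,*
$$\mathcal E_L(n,m)\asymp m^{-1/3}\qquad(n\ge m,\ m\to\infty).$$
*The constants depend only on $s,k,V,B,\lambda$. The upper bound holds for every $\lambda$.*

**Proof.** Take $\lambda_0=\gamma/(2B)$, and apply (5) and Theorem 3.2(ii) with $S=2$. All remaining terms are $O(m^{-1/2})$. ∎

**Remark 4.2.** This covers the logistic sigmoid and the clipped ReLU, even for scalar data. For these networks, a two-sided bound of order $n^{-1/2}+m^{-1/2}$ cannot hold for the variational objective uniformly over codes, with or without logarithmic factors.

### 4.3 Sharp rate for non-decreasing activation functions

For every non-decreasing $s$, Theorem 3.1 holds with $h=Ck$. The threshold activation shows that the dependence on dimension is also needed. Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis.

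**Lemma 4.3.** *Let $s=\mathbf 1_{[0,\infty)}$ and $\mathcal X=[0,1]^k$, with $k$ even. Then $Y=\{\mathbf e_1,\dots,\mathbf e_k\}$ is $(V/28,B)$-exposed.*

**Proof.** By scaling, $D_1$ contains the indicator of every closed halfspace. The logits $B\mathbf 1\{x_i\ge1\}$ give (a).

For (b), let $r$ fix $Y$ and send all other points to $\mathbf e_1$. Take $\rho=\mathbf 1_{Y^c}$ and put $t=\|P-\mu\|_D/V$. The indicator of a hyperplane is a sum of two halfspace indicators minus $1$, so its $P$- and $\mu$-masses differ by at most $2t$.

For $A\subseteq\{1,\dots,k\}$, let $\Phi_A$ be the convex hull of $Y_A=\{\mathbf e_i:i\in A\}$. Set $v_i=1$ on $A$, and draw the other $v_i$ independently and uniformly from $[0,1]$. The hyperplane $\{v\cdot x=1\}$ contains $\Phi_A$, and contains any other given point of the cube with probability zero. Fubini's theorem gives
$$|(P-\mu)(\Phi_A)|\le2t.$$
Now choose $A$ uniformly at random. A point of $Y$ lies in $\Phi_A$ with probability $1/2$, and any other point with probability at most $1/4$. Averaging yields $\mu(Y^c)\le8t$. For every $A$, it follows that
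$$r_\#\mu(Y_A)-P(Y_A)\le\mu(Y^c)+(\mu-P)(\Phi_A)\le10t.$$
Hence $\|P-r_\#\mu\|_1+\mu\rho\le28t$. ∎

**Corollary 4.2.** *Under the assumptions of Lemma 4.3, suppose that $B\ge\log k$ and $0<\lambda\le V/(56B)$. Then, as $m\to\infty$ with $n\ge m$,*
$$\frac{\lambda k^{1/3}}{1600}\le\liminf m^{1/3}\mathcal E_L(n,m)\le\limsup m^{1/3}\mathcal E_L(n,m)\le CVk^{1/3}.$$

**Proof.** Here $S=k$ and $\omega\ge k-1\ge k/2$, so $\alpha\ge1/10$. Apply (5) and Theorem 3.2(ii). ∎

For $B=\log k$ and $\lambda=V/(56B)$, the two sides differ by a factor $O(\log k)$. For exact mutual information there is no logarithmic gap.

**Corollary 4.3.** *Let $s=\mathbf 1_{[0,\infty)}$ and $\mathcal X=\{\mathbf e_1,\dots,\mathbf e_S\}$, with $S$ even. If $0<\lambda\le V$ and $n\ge m\ge C(V/\lambda)^6S$, then*
$$\frac\lambda{16}\Big(\frac Sm\Big)^{1/3}\le\mathcal E_I(n,m)\le7\lambda\Big(\frac Sm\Big)^{1/3}.$$

**Proof.** Halfspaces cut out every subset of $\mathcal X$, so $\|\mu-\nu\|_D=\frac V2\|\mu-\nu\|_1$. Apply (6) and Theorem 3.2(i) with $\gamma=V/2$ and $h=S$. In each bound, the remaining terms total at most $8V\sqrt{S/m}$. This is at most $\frac\lambda{16}(S/m)^{1/3}$ when $C$ is large enough. ∎

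**Remark 4.3.** These results also give a sharp statement about minimum entropy couplings. Let $M(\mu,\pi)$ be the largest mutual information of a coupling of $\pi$ with a law $\mu$ on $S$ points. Lemma 3.1 preserves the output law, so the proof of Theorem 3.1 gives
$$\sup_{K,\pi}\ \mathbb E\sup_\mu|M(\mu,\hat\pi)-M(\mu,\pi)|\le6(S/m)^{1/3}.$$
When $\lambda=V=1$, the inner supremum dominates $|v_I(P,\hat\pi)-v_I(P,\pi)|$. The proof of Theorem 3.2(i) therefore shows that this order is attained for even $S$ and $m\ge CS$.

## 5. Conclusion

The optimal value of infoGAN with an unrestricted generator generalizes uniformly over categorical codes of any size. This holds for the variational objective on continuous data spaces and for the exact objective on finite alphabets. In both cases the information term changes the worst-case rate from $m^{-1/2}$ to $m^{-1/3}$, because the generator can use fluctuations in the code frequencies to fit data masses that the true frequencies cannot fit.

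As in [1], the error studied here is a difference of optimal values, so the upper bounds do not certify a particular trained generator. Two questions remain: the variational lower bound for large $\lambda B$, and the rate for continuous codes.
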